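\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}
\title{Coarse-to-Fine Splits That Nearly Preserve the Spectral Gap of Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a graph be cut into two pieces of comparable size, each about as well connected as the whole? The multiresolution dictionary of Chen, Singh and Kova\v{c}evi\'c is built from balanced connected splits. Its error bound depends on the Laplacian eigenvalues of the pieces, which the splitting rule does not control. We show that every connected graph with $N\ge2$ nodes, arbitrary positive weights, at most $d\ge3$ neighbors per node and spectral gap $\lambda_2$ splits into two connected pieces, each with at least $(1-\varepsilon)(N-1)/d$ nodes and spectral gap $\Omega_{d,\varepsilon}(\lambda_2/\log N)$. The balance is optimal up to the factor $1-\varepsilon$. The logarithm disappears if the graph also excludes a fixed minor, or if the gap is replaced by the isoperimetric constant. The degree bound can be replaced by a lower bound on hitting times, with balance close to one third. For bounded degree, iteration gives a hierarchy of logarithmic depth that loses the logarithm once and a constant factor per level. These are existence results, and we do not know whether the logarithm is needed.
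\end{abstract}

\section{Introduction}
Multiresolution methods handle a signal on a large graph by cutting the graph into pieces and analyzing the signal on each piece. Chen, Singh and Kova\v{c}evi\'c~\cite{CSK} split a graph into two connected pieces of nearly equal size, recurse, and collect the first $K$ Laplacian eigenvectors of every piece into a dictionary.

\mypar{Smoothness on a piece} The local eigenvectors approximate all signals of small variation only if the next local eigenvalue is large. Accordingly, the error constant $\epsilon_{\rm par}$ of~\cite[Theorem~4]{CSK} has the smallest $(K+1)$th eigenvalue of a piece in its denominator. The splitting rule asks only for connectivity and balance, and these do not protect the local spectrum. On a square grid with $N$ nodes, an optimal split in the sense of~\cite{CSK} can lower the spectral gap by a factor of order $\sqrt N$. On a wheel, every balanced split lowers it by a factor of order $N^2$.

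\mypar{Splits that keep the gap} We ask when connectivity, balance and the spectral gap can be had together. On graphs of bounded degree, we show that the gap can be kept up to a factor $O(\log N)$ at essentially no cost in worst-case balance. If the graph is also planar, the gap can be kept up to a constant.

Earlier splitting theorems concern cuts in unweighted graphs. Passing from eigenvalues to cuts and back by Cheeger's inequality squares the gap, which leaves nothing of a gap of order $1/N$. We avoid this by first choosing edge capacities for which Cheeger's argument is nearly lossless. These capacities are uneven even when the graph is unweighted, so we then prove a splitting theorem for arbitrary capacities.

\mypar{Contributions} We establish the following.
\begin{itemize}
\item Every connected weighted graph has capacities whose cuts certify its spectral gap within a factor $O(\log N)$; see Section~\ref{sec:model}.
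\item Every connected weighted graph of bounded degree has a split, with nearly optimal worst-case balance, that keeps its isoperimetric constant up to a constant. It also has such a split that keeps its gap up to $O(\log N)$, or up to a constant if a fixed minor is excluded; see Section~\ref{sec:split}.
\item For bounded degree, the splits can be iterated down to single nodes with a constant loss per level, which gives an explicit error bound for the dictionary; see Sections~\ref{sec:hier} and~\ref{sec:dict}.
\end{itemize}

\mypar{Outline of the paper} Section~\ref{sec:back} fixes notation and discusses earlier work. Sections~\ref{sec:model}--\ref{sec:dict} state the results. Section~\ref{sec:ex} tests their sharpness on examples, and Section~\ref{sec:concl} lists what remains open. The proofs of the theorems are in the appendices.

\section{Background}\label{sec:back}
\subsection{Graph Signal Processing}
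\mypar{Graphs} Throughout, $G=(V,E,w)$ is a connected undirected graph with $N\ge2$ nodes and positive edge weights. The \emph{degree} of a node is its number of neighbors. A \emph{piece} is a node set that induces a connected subgraph. For $S\subseteq V$, let $L_S$ be the Laplacian of the induced subgraph, with eigenvalues $0=\lambda_1(S)\le\lambda_2(S)\le\cdots$. We write $L=L_V$, and $L^+$ for its pseudoinverse. The \emph{spectral gap} of $S$ is $\lambda_2(S)$. Its \emph{isoperimetric constant} is
\[
\iota(S)=\min_{\emptyset\ne X\subsetneq S}\frac{w(X,S\setminus X)}{\min\{|X|,|S\setminus X|\}},
\]
where $w(X,Y)$ is the total weight between $X$ and $Y$. Both are $\infty$ for a single node. The uniform probability measure on $V$ is $\mu$.

\mypar{Graph signals} The variation of a signal $x$ on $S$ is
\[
Q_S(x)=x_S^TL_Sx_S=\sum_{uv\in E,\ u,v\in S}w_{uv}(x_u-x_v)^2 .
\]

\mypar{Embeddings into the line} Let $\Lambda\ge1$ be a number with the following property. For every $\ell_1$ semimetric $p$ on $V$ there is a signal $g$ with
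\begin{equation}\label{eq:line}
|g_u-g_v|\le p(u,v)\quad(uv\in E),\qquad
\sum_{u,v\in V}|g_u-g_v|\ge\Lambda^{-1/2}\sum_{u,v\in V}p(u,v).
\end{equation}
We use two published facts.
\begin{itemize}
\item One can always take $\Lambda=O(\log N)$. Indeed, every $N$-point metric of negative type, and hence every $\ell_1$ metric, has a $1$-Lipschitz map to the line that keeps an $\Omega(1/\sqrt{\log N})$ fraction of the average distance~\cite{ARV}.
\item If $G$ excludes a fixed minor $H$, one can take $\Lambda=O_H(1)$. Every shortest-path metric on such a graph has a $1$-Lipschitz map to the line that keeps an $\Omega_H(1)$ fraction of the average distance~\cite{KPR,Rab,BLR}. Apply this with edge lengths $p$; the resulting path metric dominates $p$.
\end{itemize}

\subsection{Related Works}
\subsubsection{Connected Partitions} A $k$-connected graph can be divided into $k$ connected parts of prescribed sizes~\cite{Gyori,Lovasz}. Neither this theorem nor the algorithm of~\cite{CSK} controls the spectra of the parts.

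\subsubsection{Partitions into Expanders} Oveis Gharan and Trevisan~\cite{OGT} partition a graph into fewer than $k$ parts whose inner conductance is $\Omega(1/k^2)$ times the $k$th normalized eigenvalue. See~\cite{SZZ} for recent work on such decompositions, and~\cite{HKMP} for spectral minimal partitions. The guarantee of~\cite{OGT} does not force a split and does not control sizes.

\subsubsection{Splitting Well-Connected Graphs} Frieze and Molloy~\cite{FM} split the edges of a strong expander. Chuzhoy and Nimavat~\cite{CN} split the nodes of an unweighted bounded-degree expander, with bounds polynomial in its expansion. Chekuri and Chuzhoy~\cite{CC} find disjoint subgraphs of large treewidth with polylogarithmic loss. Closest to our Theorem~\ref{thm:cut} is Chuzhoy's theorem on splitting a cluster~\cite{C15}. In an unweighted graph of degree three, it gives two disjoint clusters that each keep a small constant fraction of a well-linked set. Theorem~\ref{thm:cut} allows arbitrary capacities, covers every node and attains nearly optimal balance. We know of no earlier balanced splitting theorem that is linear in the spectral gap.

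\subsubsection{Techniques} Lemma~\ref{lem:cores} adapts the random coloring and well-linked decomposition argument of~\cite{C12,CC}. Lemma~\ref{lem:trim} is a variant of expander trimming~\cite{SW}, and the exchange step in Lemma~\ref{lem:complete} is like the one in~\cite{OGT}. Theorem~\ref{thm:cert} is modeled on the vector-field form of Barta's bound for Dirichlet eigenvalues~\cite{Barta}. Kahale~\cite{Kahale} gave a different flow certificate for the gap, which is tight within $O(\log^2N)$.

\section{Models of Well-Connected Pieces}\label{sec:model}
Let $c\ge0$ be capacities on the edges. We write $c(X,Y)$ for the total capacity between disjoint sets, and $\partial X=c(X,V\setminus X)$.

\begin{defn}
Let $m$ be a nonnegative measure on the nodes. A set $S$ is \emph{$h$-linked for $m$} when
\[
c(X,S\setminus X)\ge h\min\{m(X),m(S\setminus X)\}\qquad\text{for all }X\subseteq S .
\]
\end{defn}

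Only edges inside $S$ count. The property persists when $m$ is decreased. If $h>0$ and $m$ is positive on $S$, then $S$ is a piece.

With suitable capacities and some extra mass, linkedness captures the spectral gap.

\begin{theorem}\label{thm:cert}
Every connected weighted graph has capacities $c$ and a nonnegative measure $\sigma$ with $\sigma(V)\le1$ such that
\begin{itemize}
\item[(i)] $V$ is $1$-linked for $\mu+\sigma$;
\item[(ii)] every set $S$ that is $h$-linked for $\mu+\sigma$ satisfies $\lambda_2(S)\ge h^2\lambda_2(V)/(320\Lambda)$;
\item[(iii)] $\sum_{e\in E}c_e^2/w_e\le320\Lambda/(N\lambda_2(V))$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:cert} contains the proof. The mass $\sigma$ sits where the capacities are large compared with the weights. The square in (ii) is harmless, because for one split $h$ will be a constant.

\section{Graph Multiresolution}
\subsection{Graph Partition}\label{sec:split}
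We first split a linked graph into two linked pieces.

\begin{theorem}\label{thm:cut}
There is an absolute constant $\kappa>0$ with the following property. Let $0<\varepsilon\le1/2$, let $c$ be any capacities, and let $m\ge\mu$ be a measure with $m(V)\le2$. Suppose that $V$ is $1$-linked for $m$.
\begin{itemize}
\item[(a)] If all degrees are at most $d$, where $d\ge3$, then $V$ has a partition into two pieces that have at least $(1-\varepsilon)(N-1)/d$ nodes each and are $\kappa\varepsilon^2d^{-6}$-linked for $m$.
\item[(b)] If every node lies in a set $X$ with $\partial X+\mu(X)\le\kappa\varepsilon$, then $V$ has a partition into two pieces that have at least $(1-\varepsilon)N/3$ nodes each and are $\kappa\varepsilon^2$-linked for $m$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:cut}, has three steps.
\begin{enumerate}
\item Find two disjoint well-connected cores, each of which can receive flow from all nodes. The cores may be tiny, and one may lie behind the other.
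\item Order the nodes along a flow into one core. Stop at the first prefix that cannot be cheaply broken into small parts. This prefix contains a large linked set that little flow enters, so the rest of the flow supports a second large linked set.
\item Trim the two sets, and distribute the remaining nodes by a minimum cut.
\end{enumerate}
Combining Theorems~\ref{thm:cert} and~\ref{thm:cut} gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa'>0$ such that the following hold for every connected weighted graph and every $0<\varepsilon\le1/2$.
\begin{itemize}
\item[(a)] If all degrees are at most $d$, where $d\ge3$, there is a partition into pieces $S_1,S_2$ with
\[
|S_i|\ge(1-\varepsilon)\frac{N-1}{d},\qquad
\lambda_2(S_i)\ge\frac{\kappa'\varepsilon^4}{d^{12}}\cdot\frac{\lambda_2(V)}{\Lambda}.
\]
There is also a partition with the same size bound and $\iota(S_i)\ge\kappa'\varepsilon^2d^{-6}\iota(V)$.
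\item[(b)] If $NL^+_{vv}\ge\Lambda/(\kappa'\varepsilon^2\lambda_2(V))$ for every node $v$, then, whatever the degrees, there is a partition into pieces with
\[
|S_i|\ge(1-\varepsilon)\frac N3,\qquad
\lambda_2(S_i)\ge\kappa'\varepsilon^4\,\frac{\lambda_2(V)}{\Lambda}.
\]
\end{itemize}
Here $\Lambda=O(\log N)$ in general, and $\Lambda=O_H(1)$ when $G$ has no $H$ minor.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The number $NL^+_{vv}$ is the mean time for the random walk with generator $-L$ to reach $v$ from a uniform start. The hypothesis in (b) thus asks that every hitting time be large compared with $\Lambda$ relaxation times. The Cauchy--Schwarz inequality gives $L_{vv}L^+_{vv}\ge(1-1/N)^2\ge1/4$, so the hypothesis holds whenever $L_{vv}\le\kappa'\varepsilon^2N\lambda_2(V)/(4\Lambda)$ for all $v$.

\subsection{Coarse-to-Fine Construction}\label{sec:hier}
Iterating Theorem~\ref{thm:main} would lose a factor $\Lambda$ at every level. Keeping the same capacities throughout loses it only once.

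\begin{theorem}\label{thm:hier}
Suppose that all degrees are at most $d$, where $d\ge3$. There is a binary hierarchy of pieces, with root $V$ and single nodes as leaves, in which each child has at least a $1/(4d)$ fraction of the nodes of its parent. Its depth is $O(d\log N)$, and every piece $S$ at depth $\ell$ satisfies
\[
\lambda_2(S)\ \ge\ d^{-O(\ell)}\,\frac{\lambda_2(V)}{320\Lambda}
\ \ge\ \Big(\frac{|S|}{N}\Big)^{O(d\log d)}\frac{\lambda_2(V)}{320\Lambda}.
\]
\end{theorem}

Appendix~\ref{app:hier} contains the proof.

\section{Graph Dictionaries}\label{sec:dict}
Build the piecewise-smooth dictionary of~\cite{CSK}, with any bandwidth $K\ge1$, on the hierarchy of Theorem~\ref{thm:hier}. Its error can then be bounded without knowing the spectra of the pieces.

\begin{corollary}
Let $S_1,\dots,S_C$ be pieces of this hierarchy that partition $V$ and have depth at most $\ell$. Every signal $x$ has an approximation $\widehat x$ by at most $CK$ atoms with
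\[
\|x-\widehat x\|_2^2\le\frac{320\,d^{O(\ell)}\Lambda}{\lambda_2(V)}\sum_{j=1}^CQ_{S_j}(x).
\]
\end{corollary}

To see this, project $x$ onto the atoms of these pieces. The squared error on $S_j$ is at most $Q_{S_j}(x)/\lambda_2(S_j)$, and Theorem~\ref{thm:hier} applies. Edges between pieces do not enter the bound, so $x$ may jump arbitrarily across them.

\section{Examples}\label{sec:ex}
All graphs in this section are unweighted.

\mypar{Grid} Take the $n\times n$ grid with $n$ even. Let $S_1$ consist of the top row and the odd columns of rows $2,\dots,n-1$, and let $S_2$ be its complement. These two combs are connected and have equal size, so they solve the partition problem of~\cite{CSK} exactly. On either comb, the column index has variation $n-1$ and centered squared norm $\Theta(n^4)$. Hence $\lambda_2(S_i)=O(n^{-3})$, whereas $\lambda_2(V)=\Theta(n^{-2})$.

\mypar{Wheel} Join a hub to every node of a cycle. The graph contains a spanning star, so $\lambda_2(V)\ge1$. The piece without the hub is a path or the whole cycle. If it has $\Omega(N)$ nodes, its gap is $O(N^{-2})$. Theorem~\ref{thm:main} therefore needs some hypothesis against hubs, even for planar graphs.

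\mypar{Spider} Attach $d$ paths of equal length to a center. The piece without the center has at most $(N-1)/d$ nodes. The balance in Theorem~\ref{thm:main}(a) is thus optimal up to $1-\varepsilon$, even if only connectivity is required.

\mypar{Cycle} Deleting edges cannot increase eigenvalues, so every split into two pieces has $\min_i\lambda_2(S_i)\le\lambda_3(V)$. On a cycle, $\lambda_3(V)=\lambda_2(V)$. The planar case of Theorem~\ref{thm:main}(a) is thus optimal up to its constant.

\mypar{Expander} Take bounded-degree expanders of girth $\gamma=\Omega(\log N)$~\cite{LPS}. A hierarchy balanced as in Theorem~\ref{thm:hier} contains a piece with between $\gamma/(4d)$ and $\gamma-1$ nodes. This piece is a tree of bounded degree, so one of its edges is a balanced cut and its gap is $O(1/\log N)$. A constant loss at all levels is therefore impossible in general.

\section{Conclusions and Future Works}\label{sec:concl}
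On weighted graphs of bounded degree, a coarse-to-fine split can be connected, essentially as balanced as connectivity allows in the worst case, and within $O(\log N)$ of the original spectral gap. Four questions remain open.
\begin{itemize}
\item Is the logarithm needed for a single split?
\item Can the polynomial loss in Theorem~\ref{thm:hier} be made polylogarithmic?
\item Can $\lambda_{K+1}(S_i)$ be kept comparable to $\lambda_{K+1}(V)$ for all $K$? We bound it only through $\lambda_2(S_i)$.
\item Can such splits be found quickly? Our proof uses optimal partitions and gives no efficient algorithm.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{CSK} S. Chen, A. Singh and J. Kova\v{c}evi\'c, ``Multiresolution representations for piecewise-smooth signals on graphs,'' arXiv:1803.02944, 2018.
\bibitem{ARV} S. Arora, S. Rao and U. Vazirani, ``Expander flows, geometric embeddings and graph partitioning,'' \emph{J. ACM}, vol. 56, 2009.
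\bibitem{KPR} P. Klein, S. Plotkin and S. Rao, ``Excluded minors, network decomposition, and multicommodity flow,'' \emph{Proc. STOC}, 1993.
\bibitem{Rab} Y. Rabinovich, ``On average distortion of embedding metrics into the line,'' \emph{Discrete Comput. Geom.}, vol. 39, 2008.
\bibitem{BLR} P. Biswal, J. R. Lee and S. Rao, ``Eigenvalue bounds, spectral partitioning, and metrical deformations via flows,'' \emph{J. ACM}, vol. 57, 2010.
\bibitem{Gyori} E. Gy\H{o}ri, ``On division of graphs to connected subgraphs,'' \emph{Colloq. Math. Soc. J\'anos Bolyai}, vol. 18, 1978.
\bibitem{Lovasz} L. Lov\'asz, ``A homology theory for spanning trees of a graph,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 30, 1977.
\bibitem{OGT} S. Oveis Gharan and L. Trevisan, ``Partitioning into expanders,'' \emph{Proc. SODA}, 2014.
\bibitem{SZZ} H. Sun, Y. Zhang and Y. Zhou, ``Faster cluster decomposition with stronger bi-criteria guarantee,'' arXiv:2611.06008, 2026.
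\bibitem{HKMP} M. Hofmann, J. B. Kennedy, D. Mugnolo and M. Pl\"umer, ``Spectral minimal partitions of combinatorial graphs,'' arXiv:2608.19962, 2026.
\bibitem{FM} A. Frieze and M. Molloy, ``Splitting an expander graph,'' \emph{J. Algorithms}, vol. 33, 1999.
\bibitem{CN} J. Chuzhoy and R. Nimavat, ``Large minors in expanders,'' arXiv preprint, 2019.
\bibitem{CC} C. Chekuri and J. Chuzhoy, ``Large-treewidth graph decompositions and applications,'' \emph{Proc. STOC}, 2013.
\bibitem{C15} J. Chuzhoy, ``Excluded grid theorem: Improved and simplified,'' \emph{Proc. STOC}, 2015.
\bibitem{C12} J. Chuzhoy, ``Routing in undirected graphs with constant congestion,'' \emph{Proc. STOC}, 2012.
\bibitem{SW} T. Saranurak and D. Wang, ``Expander decomposition and pruning: Faster, stronger, and simpler,'' \emph{Proc. SODA}, 2019.
\bibitem{Barta} J. Barta, ``Sur la vibration fondamentale d'une membrane,'' \emph{C. R. Acad. Sci. Paris}, vol. 204, 1937.
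\bibitem{Kahale} N. Kahale, ``A semidefinite bound for mixing rates of Markov chains,'' \emph{Random Structures Algorithms}, vol. 11, 1997.
\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol. 8, 1988.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}
Put $\beta=N\lambda_2(V)/(640\Lambda)$. For capacities $c$, define
\[
\sigma_c(v)=\beta\sum_{e\ni v}c_e^2/w_e .
\]
We choose $c$ from the compact convex set $\mathcal C=\{c\ge0:\sigma_c(V)\le1\}$ and take $\sigma=\sigma_c$. Membership in $\mathcal C$ is equivalent to (iii).

\mypar{Part (i)} It suffices to find $c\in\mathcal C$ with $\partial X-\mu(X)-\sigma_c(X)\ge0$ for all nonempty $X$ with $\mu(X)\le1/2$. This expression is concave in $c$. By the minimax theorem, it suffices to make its expectation nonnegative for each distribution on such sets.

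Fix a distribution. Let $y_v=\Pr[v\in X]$, and let $p(u,v)$ be the probability that $X$ separates $u$ from $v$. Then $p$ is an $\ell_1$ semimetric and $|y_u-y_v|\le p(u,v)$. Write $\langle\cdot\rangle$ for the average over nodes, and put
\[
\bar y=\langle y\rangle>0,\qquad z=y+\bar y,\qquad
F=\sum_{uv\in E}\frac{w_{uv}\,p(u,v)^2}{z_u+z_v}.
\]
We first show that $F\ge4\beta\bar y$.

The average of $p$ over ordered pairs is $\mathbb E[2\mu(X)(1-\mu(X))]\ge\bar y$. Take $g$ from~\eqref{eq:line}, shifted to have median zero. Then $\langle|g|\rangle\ge\bar y/(2\sqrt\Lambda)$. Put $r=z+|g|$ and $x=g/\sqrt r$. By the Cauchy--Schwarz inequality,
\[
\langle x^2\rangle\ge\frac{\langle|g|\rangle^2}{2\bar y+\langle|g|\rangle}\ge\frac{\bar y}{10\Lambda}.
\]
The signal $x$ has median zero, and a mean is within one standard deviation of a median. The variance of $x$ is therefore at least $\langle x^2\rangle/2$, so
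\[
Q_V(x)\ge N\lambda_2(V)\,\bar y/(20\Lambda)=32\beta\bar y .
\]
On the other hand, consider an edge with $r_u\ge r_v$. Since $|g_v|\le r_v$ and $r_u-r_v\le2p(u,v)$,
\[
|x_u-x_v|\le\frac{|g_u-g_v|}{\sqrt{r_u}}+r_v\Big(\frac1{\sqrt{r_v}}-\frac1{\sqrt{r_u}}\Big)
\le\frac{p(u,v)}{\sqrt{r_u}}+\frac{r_u-r_v}{2\sqrt{r_u}}\le\frac{2p(u,v)}{\sqrt{r_u}}.
\]
Also $r_u\ge(z_u+z_v)/2$. Hence $Q_V(x)\le8F$, which proves $F\ge4\beta\bar y$.

Now set
\[
c_{uv}=\frac{2\bar y}{F}\cdot\frac{w_{uv}\,p(u,v)}{z_u+z_v}.
\]
Then $\mathbb E[\partial X]=2\bar y$ and $\sum_vz_v\sigma_c(v)=4\beta\bar y^2/F\le\bar y$. Since $z\ge\bar y$, we get $c\in\mathcal C$. Since $z\ge y$, we get $\mathbb E[\sigma_c(X)]\le\bar y$. Finally $\mathbb E[\mu(X)]=\bar y$, so the expectation is nonnegative.

\mypar{Part (ii)} Let $m=\mu+\sigma$. Let $y\ge0$ be a signal on $S$ whose support has $m$-mass at most $m(S)/2$. Put $a=\sum_{v\in S}\mu(v)y_v^2$ and $b=\sum_{v\in S}\sigma(v)y_v^2$. Integrating linkedness over the level sets of $y^2$ and applying the Cauchy--Schwarz inequality gives
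\[
h(a+b)\le\sum_{uv\in E,\ u,v\in S}c_{uv}|y_u^2-y_v^2|\le\sqrt{Q_S(y)}\sqrt{2b/\beta}.
\]
Since $(a+b)^2\ge4ab$, it follows that $Q_S(y)\ge2\beta h^2a$. This also holds when $b=0$, because then $ha=0$.

Let $x$ have sum zero on $S$, and let $\tau$ be an $m$-median of $x$. Applying the last bound to the positive and negative parts of $x-\tau$ gives
\[
Q_S(x)\ge\frac{2\beta h^2}{N}\sum_{v\in S}(x_v-\tau)^2\ge\frac{h^2\lambda_2(V)}{320\Lambda}\sum_{v\in S}x_v^2 .
\]
This proves (ii).\qed

\section{Proof of Theorem~\ref{thm:cut}}\label{app:cut}
Throughout this appendix, $V$ is $1$-linked for $m$, and hence for $\mu$. The word \emph{mass} refers to $\mu$. The \emph{cost} of a partition of a set is the total capacity between different parts.

A \emph{flow into $Z$ with supply $\pi$} is a family of weighted paths such that
\begin{itemize}
\item the paths starting at $v$ have total weight $\pi(v)$;
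\item each path ends at its first node in $Z$, so it has length zero if it starts there;
\item the total weight on each edge, called its \emph{load}, is at most its capacity.
\end{itemize}
The \emph{arrival measure} records the weight ending at each node. By the max-flow min-cut theorem, such a flow exists if $\pi(X)\le\partial X$ for all $X$ disjoint from $Z$. Canceling cycles makes a flow acyclic without changing its supply or arrival measure.

\subsection{Two cores}
Define
\[
\psi(X)=\partial X+\mu(X),\qquad\phi(A)=\min_{X\supseteq A}\psi(X)\le1 .
\]

\begin{lemma}\label{lem:route}
If $\phi(A)\ge\theta$, there is a flow into $A$ with supply $\theta\mu/2$.
\end{lemma}
\begin{proof}
Let $X\supseteq A$. If $\mu(X)\le1/2$, then $\partial X\ge\mu(X)$, so $\partial X\ge\psi(X)/2\ge\theta/2$. Otherwise $\partial X\ge\mu(V\setminus X)$. In both cases $\partial X\ge\theta\mu(V\setminus X)/2$.
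\end{proof}

For $X\subseteq A$, put $o_A(X)=c(X,V\setminus A)+\mu(X)$. Call $A$ a \emph{$\theta$-core} if $\phi(A)\ge\theta$ and
\begin{equation}\label{eq:core}
c(X,A\setminus X)\ge\tfrac1{100}\min\{o_A(X),\,o_A(A\setminus X),\,\theta\}\qquad\text{for all }X\subseteq A .
\end{equation}
A core remains a core when $\theta$ is decreased. A single node always satisfies~\eqref{eq:core}.

\begin{lemma}\label{lem:cores}
Let $\theta_0=1/200$. If $\phi(\{v\})<\theta_0$ for all $v$, there are two disjoint $\theta_0$-cores.
\end{lemma}
\begin{proof}
Call a set \emph{light} if $\phi<\theta_0$ on it. Choose a partition of $V$ into light sets with minimum cost $W$.

We may assume that every part has $\psi<\theta_0$. To arrange this, replace each part by a superset attaining $\phi$. If two of the resulting sets $X,Y$ overlap, the inequality
\[
\psi(X\setminus Y)+\psi(Y\setminus X)\le\psi(X)+\psi(Y)
\]
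lets us remove the overlap from one of them without increasing its $\psi$. Repeating gives a partition whose parts have $\psi<\theta_0$, and the sum of the values $\psi$ has not increased. For a partition this sum is one plus twice the cost, so the cost is still minimum.

Call the parts $X_j$. Linkedness gives $2W=\sum_j\partial X_j\ge1$. Color the parts red or blue independently and uniformly, and let $W_R$ be the capacity between distinct red parts. Its mean is $W/4$. Recoloring $X_j$ changes it by at most $\partial X_j$, so the Efron--Stein inequality gives
\[
\operatorname{Var}W_R\le\tfrac14\sum_j(\partial X_j)^2\le\theta_0W/2\le\theta_0W^2 .
\]
Thus $\Pr[W_R\le W/8]\le64\theta_0<1/2$. Fix a coloring in which $W_R$ and its blue counterpart both exceed $W/8$. By symmetry, it suffices to find a core in the union $R$ of the red parts.

Suppose that there is none. Start from the partition $\{R\}$. While some part $A$ is not light, split it along a cut that violates~\eqref{eq:core}. The process ends with light parts. To bound its cost, consider
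\[
\Phi=\sum_A(\psi(A)-\theta_0/2)_+ ,
\]
which starts at no more than $\psi(R)\le W+1\le3W$.

Consider one split, of capacity $k$, whose sides have $o_A$-values $a\le b$. Then $a+b=\psi(A)\ge\theta_0$ and $100k<\min\{a,\theta_0\}$. The new parts have $\psi$-values $a+k$ and $b+k$. Since $b\ge\theta_0/2$, the potential drops by
\[
a-k-(a+k-\theta_0/2)_+\ \ge\ \min\{a,\theta_0/2\}-2k\ \ge\ 48k .
\]
The new partition of $R$ therefore costs at most $W/16<W_R$. Substituting it for the red parts contradicts the minimality of $W$.
\end{proof}

\subsection{Large linked sets}
Let $W_a(P)$ be the minimum cost of a partition of $P$ into parts of mass less than $a$, or $\infty$ if there is none. It is nonincreasing in $a$.

\begin{lemma}\label{lem:solid}
Let $a,s,t>0$.
\begin{itemize}
\item[(i)] If $W_a(P)>t$, then $P$ has a subset of mass at least $a$ that is $at$-linked for $\mu$.
\item[(ii)] Suppose that some paths of a flow with supply $s\mu$ lie in $P$, end in $Z\subseteq P$, and have total weight at least $sa$. If $Z$ is $1$-linked for their arrival measure, then $W_{a-3t/s}(P)>t$.
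\end{itemize}
\end{lemma}
\begin{proof}
(i) Suppose not. Starting from $\{P\}$, repeatedly split a part of mass at least $a$ into sets $X,Y$ with $c(X,Y)<at\min\{\mu(X),\mu(Y)\}$. The sum of the squared masses drops by
\[
2\mu(X)\mu(Y)\ge a\min\{\mu(X),\mu(Y)\}.
\]
That sum starts at no more than one, so the final partition costs at most $t$, a contradiction.

(ii) Let $\nu$ be the arrival measure of these paths. Take a partition of $P$ of cost at most $t$, and let $X$ be a part with the largest $\nu(X)$. Every other part $Y$ satisfies $\nu(Y)\le c(Y\cap Z,Z\setminus Y)$. Summing gives $\nu(X)\ge sa-2t$. A path ending in $X$ either starts there or crosses between parts, so $\nu(X)\le s\mu(X)+t$. Hence $\mu(X)\ge a-3t/s$.
\end{proof}

\subsection{Completing a partition}
\begin{lemma}\label{lem:trim}
Let $0<h,\delta\le1$. Let $B_1,B_2$ be disjoint, $h$-linked for $\mu$, and of mass at least $2\delta$ each. There are sets $Z_i\subseteq B_i$ with $\mu(B_i\setminus Z_i)\le\delta$, and a flow into $Z_1\cup Z_2$ with supply $h\delta m/24$, such that each $Z_i$ is $1$-linked for the arrival measure.
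\end{lemma}
\begin{proof}
Put $B=B_1\cup B_2$ and $s=h\delta/4$. Call an edge \emph{inner} if it lies within $B_1$ or within $B_2$, and \emph{outer} otherwise.

Consider ordinary network flows, within the capacities $c$, in which every node $v$ supplies $sm(v)$ and every $v\in B$ absorbs at most $h\mu(v)/2$. One exists provided that
\[
sm(X)\le\partial X+h\mu(X\cap B)/2\qquad\text{for all }X\subseteq V.
\]
If $m(X)\le m(V\setminus X)$, this follows from $\partial X\ge m(X)$. Otherwise $\partial X\ge\mu(B\setminus X)$, so the right side is at least $h\mu(B)/2\ge2s\ge sm(X)$.

Choose such a flow $f$ that is acyclic and minimizes the total flow on outer edges. Let $Z$ be the set of nodes in $B$ from which a node with unused absorption capacity can be reached by a residual path of inner edges. Put $Z_i=Z\cap B_i$, $Y_i=B_i\setminus Z$ and $Y=Y_1\cup Y_2$. We note three facts.
\begin{itemize}
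\item Every node of $Y$ absorbs its full capacity. Thus $h\mu(Y)/2\le2s$, that is, $\mu(Y)\le\delta$.
\item Every edge between $Y_i$ and $Z_i$ is saturated toward $Z_i$.
\item No flow leaves a node $z\in Z$ along an outer edge. Otherwise, follow positive flow from that edge to an absorbing node. Decrease $f$ slightly along this path, and increase it along a residual inner path from $z$ to unused absorption capacity. This lowers the flow on outer edges, a contradiction.
\end{itemize}
In particular, no flow leaves $Z_i$.

For $v\in Z_i$, let $\nu(v)$ be $sm(v)$ plus the flow entering $v$ from outside $Z_i$. Take $X\subseteq Z_i$ with $\mu(X)\le\mu(Z_i\setminus X)$, and put $k=c(X,Z_i\setminus X)$. Saturation, conservation and the linkedness of $B_i$ give
\[
c(X,Y_i)\le\nu(X)\le k+h\mu(X)/2,\qquad h\mu(X)\le k+c(X,Y_i).
\]
Hence $h\mu(X)\le4k$ and $\nu(X)\le3k$. So $Z_i$ is $1$-linked for $\nu/3$.

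It remains to forward what $Y$ absorbs. Every $X\subseteq Y_i$ has mass at most $\delta\le\mu(B_i\setminus X)$, so $c(X,B_i\setminus X)\ge h\mu(X)$. There is therefore a flow into $Z$ along inner edges with supply $h\mu/2$ on $Y$. Its arrival measure is at most $\nu$, because $f$ saturates the edges from $Y_i$ to $Z_i$.

Add this flow to $f$, with $f$ stopped on reaching $Z$. The sum has supply $sm$, loads at most $2c$, and arrival measure at most $2\nu$. Dividing by six proves the lemma.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $Z_1,Z_2$ be disjoint. Suppose that a flow into $Z_1\cup Z_2$ has supply $sm$ and that each $Z_i$ is $1$-linked for its arrival measure $\nu$. Then $V$ has a partition into sets $S_i\supseteq Z_i$ that are $(s/2)$-linked for $m$.
\end{lemma}
\begin{proof}
Let $g\le c$ be the loads. Choose the partition with $S_i\supseteq Z_i$ that minimizes $g(S_1,S_2)$. Let $X\subseteq S_1$, and put $X_0=X\cap Z_1$ and $X_1=X\setminus Z_1$. Replacing $X$ by $S_1\setminus X$ if necessary, assume that $\nu(X_0)\le\nu(Z_1\setminus X_0)$. Then
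\[
sm(X_0)+g(X_1,X_0)\le\nu(X_0)\le c(X_0,Z_1\setminus X_0).
\]
Moving $X_1$ to $S_2$ cannot lower $g(S_1,S_2)$, so $g(X_1,S_2)\le g(X_1,S_1\setminus X_1)$. Every path starting in $X_1$ must leave it. Hence
\[
sm(X_1)\le2g(X_1,S_1\setminus X_1)\le2g(X_1,X_0)+2c(X_1,S_1\setminus X).
\]
The two displays give $sm(X)\le2c(X,S_1\setminus X)$. The argument for $S_2$ is the same.
\end{proof}

\subsection{Proof of the theorem}
Let $\rho=1/d$ in case (a) and $\rho=1/3$ in case (b). Put
\[
\delta=\varepsilon\rho/4,\qquad\theta=\rho/400,\qquad s=\theta/200,\qquad t=\delta s/5 .
\]
In case (b), take $\kappa$ small enough that $\kappa\varepsilon\le t$. Then $1/N\le\phi(\{v\})\le t$ for every $v$.

\mypar{Small graphs} Suppose in case (a) that $N<\max\{1/\delta,400\}$. Every nontrivial cut has capacity at least $1/N$ and at most $dN$ edges. The edges of capacity at least $1/(dN^2)$ therefore contain a spanning tree. The largest branch at a centroid of this tree has between $(N-1)/d$ and $N/2$ nodes. Cut it off. Both sides are $1/(dN^2)$-linked for $m$, since $m(V)\le2$, and this suffices.

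From now on we may assume in both cases that $1/N\le\min\{\delta,1/400\}$.

\mypar{Step 1: cores} There are disjoint $\theta$-cores $A_1,A_2$. This follows from Lemma~\ref{lem:cores} unless some $v$ has $\phi(\{v\})\ge1/200$, which can happen only in case (a). In that event, take the union of $\{v\}$ with sets attaining $\phi$ for the neighbors of $v$. This shows that
\[
\phi(\{v\})\le1/N+\sum_{u:\,uv\in E}\phi(\{u\}).
\]
Some neighbor $u$ therefore has $\phi(\{u\})\ge1/(400d)=\theta$, and $\{u\},\{v\}$ are the two cores.

Apply Lemma~\ref{lem:route} to either core or to their union, and divide the flow by $100$. The result has supply $s\mu$. Its arrival measure on a set $X\subseteq A_i$ is at most $\min\{o_{A_i}(X),\theta\}/100$. By~\eqref{eq:core}, each core is $1$-linked for this measure.

Use the flow into $A_1\cup A_2$ first, and label the cores so that at least half of it ends in $A_1$. Those paths avoid $A_2$. Since $1/2-3t/s\ge\rho$, Lemma~\ref{lem:solid}(ii) gives
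\begin{equation}\label{eq:start}
W_\rho(V\setminus A_2)>t .
\end{equation}

\mypar{Step 2: sweep} Let $f$ be the flow into $A_2$ alone, made acyclic. Order $V\setminus A_2$ so that all its paths move forward. By~\eqref{eq:start}, there is a first prefix $P$ with $W_\rho(P)>t$. Let $v$ be its last node. Let $\mathcal X$ be a partition of $P\setminus\{v\}$, of cost at most $t$, into parts of mass less than $\rho$. We claim that some $U\subseteq P$ satisfies
\begin{equation}\label{eq:U}
W_\rho(U)>t\rho^2/9,\qquad\mu(U)\le1-\rho+\delta,\qquad c(U,P\setminus U)\le2t .
\end{equation}

In case (a), the node $v$ has positive supply, so it has a neighbor outside $P$. At most $d-1$ parts of $\mathcal X$ thus contain a neighbor of $v$. Let $Y$ be their union together with $v$. Then $\mu(Y)\le1-\rho+1/N$ and $c(Y,P\setminus Y)\le t$. If $W_\rho(Y)>t$, take $U=Y$. Otherwise, partitioning $Y$ optimally and keeping the other parts shows that $W_\rho(P)\le2t$.

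In case (b), take $X\ni v$ with $\psi(X)\le t<\rho$. Make $X\cap P$ a new part and remove it from the old parts. Again $W_\rho(P)\le2t$.

It remains to prove the claim when $t<W_\rho(P)\le2t$. Take a partition attaining $W_\rho(P)$ with as few parts as possible. Any two parts have total mass at least $\rho$, so there are at most $2/\rho+1\le3/\rho$ parts. Some two parts $X,X'$ therefore have $c(X,X')>t\rho^2/9$. Put $U=X\cup X'$. Optimality gives $W_\rho(U)\ge c(X,X')$. Also $\mu(U)<2\rho\le1-\rho$ and $c(U,P\setminus U)\le2t$. This proves~\eqref{eq:U}.

A path of $f$ that meets $U$ either starts in $U$ or enters it from an earlier node, which lies in $P\setminus U$. The paths that avoid $U$ thus have total weight at least $s(\rho-\delta)-2t$. Since $A_2\subseteq V\setminus U$ and $5t/s=\delta$, Lemma~\ref{lem:solid}(ii) gives
\[
W_{\rho-2\delta}(V\setminus U)>t .
\]
By Lemma~\ref{lem:solid}(i), there are sets $B_1\subseteq U$ and $B_2\subseteq V\setminus U$, each of mass at least $\rho-2\delta\ge2\delta$, that are $h$-linked for $\mu$ with $h=t\rho^3/9$.

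\mypar{Step 3: completion} Lemmas~\ref{lem:trim} and~\ref{lem:complete} give a partition $V=S_1\cup S_2$ with
\[
\mu(S_i)\ge\rho-3\delta\ge(1-\varepsilon)\rho .
\]
Both parts are $(h\delta/48)$-linked for $m$, and so are connected. The number $h\delta/48$ is an absolute constant times $\varepsilon^2\rho^6$, which proves both cases.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $c$ and $\sigma$ from Theorem~\ref{thm:cert}, and put $m=\mu+\sigma$. Theorem~\ref{thm:cut}(a), followed by Theorem~\ref{thm:cert}(ii), gives the spectral claim in (a). For the isoperimetric claim, apply Theorem~\ref{thm:cut}(a) instead with $m=\mu$ and $c=w/(N\iota(V))$.

For (b), use the capacities of Theorem~\ref{thm:cert}. Fix a node $v$ and put $\theta=\phi(\{v\})$. Lemma~\ref{lem:route} gives a flow into $v$ with supply $\theta\mu/2$ and loads at most $c$. By Thomson's principle, a unit flow from $\mu$ to $v$ has energy at least $L^+_{vv}$. Theorem~\ref{thm:cert}(iii) therefore yields
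\[
\frac{\theta^2}{4}L^+_{vv}\le\sum_e\frac{c_e^2}{w_e}\le\frac{320\Lambda}{N\lambda_2(V)} .
\]
The hypothesis now gives $\theta^2\le1280\kappa'\varepsilon^2$. For $\kappa'\le\kappa^2/1280$, Theorem~\ref{thm:cut}(b) applies, and Theorem~\ref{thm:cert}(ii) finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:hier}}\label{app:hier}
Fix $c$ and $\sigma$ from Theorem~\ref{thm:cert}. For a set $S$, let $m_S$ be the uniform probability measure on $S$ plus the restriction of $\sigma$. Thus $m_S(S)\le2$. Put $q=\kappa d^{-7}/16$. We construct the hierarchy so that each piece $S$ at depth $\ell$ is $q^\ell$-linked for $m_S$. This holds at the root.

If $|S|\ge2$, apply Theorem~\ref{thm:cut}(a) to the graph induced on $S$, with capacities $c/q^\ell$, measure $m_S$ and $\varepsilon=1/2$. Each child $S'$ has at least $(|S|-1)/(2d)\ge|S|/(4d)$ nodes and is $(q^\ell\kappa d^{-6}/4)$-linked for $m_S$. Since $m_{S'}\le4d\,m_S$ on $S'$, the child is $q^{\ell+1}$-linked for $m_{S'}$.

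A piece at depth $\ell$ has $|S|\le(1-1/(4d))^\ell N$, so $\ell\le4d\ln(N/|S|)$. Finally, $m_S\ge\mu+\sigma$ on $S$, and Theorem~\ref{thm:cert}(ii) gives $\lambda_2(S)\ge q^{2\ell}\lambda_2(V)/(320\Lambda)$.\qed

\end{document}
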